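# On Greedy Approximation of Bookmark Assignments in Minor-Free DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bookmark assignment problem asks for $k$ shortcuts from the root of a directed acyclic graph that save the most steps in expectation. The greedy algorithm has worst-case ratio $1-1/e$. We ask which link structures force this ratio, and answer the question for minor-closed classes. If every minor of the underlying graph has at most $\nabla\ge1$ edges per node, then the greedy ratio is at least $1-1/e+1/(1000\nabla)$, for every $k$ and even against the linear programming relaxation. For every proper minor-closed class that is also closed under edge subdivision, this margin is optimal up to an absolute constant factor. In particular, the worst-case margin is $\Theta(1/w)$ for treewidth $w$, $\Theta(1/(h\sqrt{\log h}))$ for $K_h$-minor-free graphs, and $\Theta(1/\sqrt m)$ for DAGs with at most $m$ edges. The guarantee follows from a general result: the unmodified greedy algorithm beats $1-1/e$ for weighted maximum coverage whenever every subfamily has linearly many cells of depth two.

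## 1 Introduction

### 1.1 Motivation and Formulation

A web site can be modeled by a directed acyclic graph (DAG) $G=(V,E)$ in which every page is reachable from a home page $r$. Page $v$ is requested with probability $p_v$, and reaching it takes $d(v)=\mathrm{dist}(r,v)$ clicks. A *bookmark* at $b$ is a new edge from $r$ to $b$. With a set $B$ of bookmarks, the number of clicks becomes

$$d_B(v)=\min\Bigl\{d(v),\ 1+\min_{b\in B}\mathrm{dist}(b,v)\Bigr\}.$$

The *gain* of $B$ is $g(B)=\sum_v p_v\,(d(v)-d_B(v))$.

**$k$-Bookmark Assignment Problem ($k$-BAP):**
INSTANCE: A rooted DAG $G$, probabilities $p_v$, and an integer $1\le k\le|V|$.
GOAL: Choose $k$ nodes whose gain is the maximum possible value $\mathrm{OPT}_k$.

Asahiro, Miyano, Murata and Ono [1] showed that repeatedly adding the most profitable bookmark gives a $(1-1/e)$-approximation. We call this algorithm Greedy. They also gave a faster implementation for trees, but no better ratio for any restricted link structure.

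The probabilities and the budget of a site change much more often than its links. It is therefore natural to ask: *which property of the links alone makes Greedy better than $1-1/e$, and by how much?*

The answer is the density of minors. For a graph or digraph $G$, let $\nabla(G)$ be the maximum of $1$ and of $|E(H)|/|V(H)|$ over all nonempty simple minors $H$ of the underlying undirected graph. For a nonempty class $\mathcal C$ of graphs, put $\nabla(\mathcal C)=\sup_{G\in\mathcal C}\nabla(G)$. Let $\rho(\mathcal C)$ be the infimum of the ratio of Greedy over all instances whose underlying graph is in $\mathcal C$, and over all ways of breaking ties. The ratio is taken to be $1$ if $\mathrm{OPT}_k=0$. A minor-closed class is *proper* if it omits some graph.

### 1.2 Previous and Our Results

The analysis in [1] uses submodularity and the theorem of Nemhauser, Wolsey and Fisher [14]. That theorem gives the ratio $1-(1-1/k)^k$, whose margin over $1-1/e$ vanishes as $k$ grows. It is also proved in [1] that no polynomial time algorithm has a better constant ratio on all DAGs, unless $\mathcal{NP}\subseteq\mathcal{DTIME}(N^{O(\log\log N)})$. On trees, dynamic programming solves the problem exactly [12].

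We obtain the following results.

**(Guarantee)** For every instance and every $k$, Greedy has ratio at least
$$1-\frac1e+\frac1{1000\,\nabla(G-r)}.$$
This also holds against the optimum of the linear programming relaxation (Theorem 1).

**(Tightness)** If $\mathcal C$ is a proper minor-closed class that is closed under edge subdivision, then
$$\frac1{1000\,\nabla(\mathcal C)}\le\rho(\mathcal C)-\Bigl(1-\frac1e\Bigr)\le\frac{30}{\nabla(\mathcal C)}.$$
For an arbitrary minor-closed class, $\rho(\mathcal C)>1-1/e$ holds if and only if $\mathcal C$ is proper (Theorem 3).

**(Coverage)** The guarantee extends to weighted maximum coverage. If, for some $\Delta\ge1$, every $n$ of the sets form at most $\Delta n$ cells of depth two, then Greedy has ratio at least $1-1/e+1/(1000\Delta)$ (Theorem 2).

These results concern Greedy, not the best ratio attainable in polynomial time. Since Greedy never revises a choice, they give one ordering of the pages whose prefixes satisfy the guarantee for all budgets at once.

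### 1.3 Related Work

The closest work is by Bhore, Chan and Manurangsi [4]. They beat $1-1/e$ for maximum coverage in set systems of linear 2-shallow cell complexity, that is, with linearly many cells of depth at most two. Their algorithm returns the best of three solutions: a rounded LP solution, the greedy solution, and a greedy solution started from an independent set. Theorem 2 shows that the greedy solution alone already beats $1-1/e$ on every such system.

Better bounds for Greedy itself are known under small curvature [9] and under bounded covering multiplicity [2]. Neither condition helps for $k$-BAP. The curvature can be $1$ on a path. The covering multiplicity can be $k$ on a tree, namely a path of length two followed by $k$ equally likely leaves.

Badanidiyuru, Kleinberg and Lee [2] also showed that Greedy has ratio $3/4$ for halfplanes and only $1-1/e$ for halfspaces in dimension four or more. Theorem 2 shows that dimension three is on the favorable side. The average-case behavior of Greedy is studied in [3]. Local search gives approximation schemes for related geometric and minor-free problems [5, 8].

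Our proofs use several known ideas. We follow each competing set separately, as Chvátal [6] did for set cover. We use the random sampling method of Clarkson and Shor [7], and we contract Voronoi cells, as in [8]. Our bad instances adapt the standard tight examples for Greedy [10, 11] to a dense minor found by Mader's argument [13].

### 1.4 Organization

Section 2 proves the guarantee, and Section 3 constructs the matching instances. Section 4 lists the remaining questions.

## 2 Approximation Guarantee of Greedy

A *coverage instance* consists of a finite set $X$, weights $\mu(x)\ge0$, and sets $R_v\subseteq X$ indexed by $v\in V$. Its objective is $g(B)=\mu\bigl(\bigcup_{b\in B}R_b\bigr)$. The usual relaxation has value

$$\mathrm{LP}_k=\max\Bigl\{\sum_{x\in X}\mu(x)\min\Bigl\{1,\sum_{v:\,x\in R_v}z_v\Bigr\}\ :\ z\in[0,1]^V,\ \sum_v z_v=k\Bigr\}\ \ge\ \mathrm{OPT}_k .$$

**Proposition 1.** *An instance of $k$-BAP is the coverage instance with*

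$$X=\{(v,y): v\in V,\ y\in\mathbb Z,\ 0\le y\le d(v)-2\},\qquad \mu(v,y)=p_v,$$
$$R_b=\{(v,y)\in X:\mathrm{dist}(b,v)\le y\}.$$

*Proof.* For a fixed $v$, the number of pairs $(v,y)$ covered by $B$ is $\max\{0,\ d(v)-1-\min_{b\in B}\mathrm{dist}(b,v)\}$. This equals $d(v)-d_B(v)$. □

The algorithm is the same in both settings. Ties are broken arbitrarily.

```
Algorithm Greedy:
    B := empty set
    for i = 1, ..., k:
        let b_i be a node outside B for which g(B + b_i) is largest
        B := B + b_i
    return B
```

**Theorem 1.** *For every instance of $k$-BAP, the output $B$ of Greedy satisfies*

$$g(B)\ge\Bigl(1-\frac1e+\frac1{1000\,\nabla(G-r)}\Bigr)\mathrm{LP}_k .$$

*Proof.* Use Proposition 1. The set $R_r$ is empty, and no directed path from another node visits $r$. So Lemma 1 below, applied to $G-r$, shows that the family $(R_v)$ is $\nabla(G-r)$-sparse in the sense of Definition 1. Theorem 2 below then gives the claim. □

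**Definition 1.** *For $W\subseteq V$, the* Delaunay graph *of $W$ has node set $W$. It joins distinct $a,b\in W$ if some element belongs to $R_a$ and $R_b$ but to no other $R_c$ with $c\in W$. For $\Delta\ge1$, the family $(R_v)$ is* $\Delta$-sparse *if the Delaunay graph of every $W$ has at most $\Delta|W|$ edges.*

The edges of the Delaunay graph are the cells of depth two mentioned in Section 1.

**Lemma 1 (sparsity).** *Let $H$ be a digraph with positive edge lengths, and let $X$ be a finite set of pairs $(v,y)$ with $v\in V(H)$ and $y\in[0,\infty)$. Put $R_b=\{(v,y)\in X:\mathrm{dist}(b,v)\le y\}$. Then every Delaunay graph is a minor of the underlying graph of $H$. In particular, the family is $\nabla(H)$-sparse.*

*Proof.* Fix $W$ and a linear order on it. Assign each node $u$ that is reachable from $W$ to an *owner*: the node $a\in W$ minimizing $\mathrm{dist}(a,u)$, with ties broken by the order. Every $a\in W$ owns itself.

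If $a$ owns $u$, then it owns every node on a shortest path from $a$ to $u$. Indeed, a node of $W$ preferred to $a$ at an intermediate node would also be preferred at $u$. Thus the nodes owned by $a$ form a connected set, the *region* of $a$. Different regions are disjoint.

Suppose that $(v,y)$ witnesses the Delaunay edge $ab$. The owner of $v$ is $a$ or $b$, say $a$. Take a shortest path from $b$ to $v$. If $u$ is on this path and has owner $c$, then

$$\mathrm{dist}(c,v)\le\mathrm{dist}(c,u)+\mathrm{dist}(u,v)\le\mathrm{dist}(b,u)+\mathrm{dist}(u,v)=\mathrm{dist}(b,v)\le y .$$

Hence $(v,y)\in R_c$, and so $c\in\{a,b\}$. The path starts in the region of $b$, ends in the region of $a$, and stays within these two regions. Therefore some edge joins them. Contracting all regions gives a graph that contains the Delaunay graph. □

**Theorem 2.** *For every $\Delta$-sparse coverage instance and every $1\le k\le|V|$, the output $B$ of Greedy satisfies*

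$$g(B)\ge\Bigl(1-\frac1e+\frac1{1000\Delta}\Bigr)\mathrm{LP}_k .$$

The idea is as follows. Greedy can be close to $1-1/e$ only if it covers the sets of the competing solution in many small pieces (Lemma 2). Sparsity forces some of these pieces to be large (Lemma 3). We first fix the notation.

Let $U_i$ be the set of elements that are uncovered before step $i$, for $1\le i\le k+1$. Let $t_i=\mu(R_{b_i}\cap U_i)$. Then $g(B)=\sum_it_i$ and $t_1\ge\dots\ge t_k$. The greedy rule gives

$$\mu(R_v\cap U_i)\le t_i\qquad(v\in V,\ 1\le i\le k).\tag{1}$$

If $t_k=0$, then $g(B)=\mu(\bigcup_vR_v)\ge\mathrm{LP}_k$, and there is nothing to prove. Otherwise, scale the weights so that $t_k=1$. Let $j$ be the first index with $t_j\le e$, and put

$$\sigma=\sum_{i<j}\Bigl(\frac{t_i}{e}-1\Bigr)\ge0 .$$

Fix an optimal fractional solution $z$, and define

$$D(x)=\sum_{v:\,x\in R_v}z_v,\qquad \hat\mu(x)=\frac{\mu(x)}{\max\{1,D(x)\}},\qquad y_{v,i}=\hat\mu(R_v\cap U_i).$$

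For every $A\subseteq X$ we have

$$\sum_vz_v\,\hat\mu(R_v\cap A)=\sum_{x\in A}\mu(x)\min\{1,D(x)\}\le\mu(A).\tag{2}$$

By (1) and (2), for $1\le i\le k$,

$$y_{v,i}\le t_i,\qquad \sum_vz_vy_{v,1}=\mathrm{LP}_k,\qquad \sum_vz_v(y_{v,i}-y_{v,i+1})\le t_i .\tag{3}$$

Put $\bar y_{v,i}=\max\{1,y_{v,i}\}$. Then $e\ge\bar y_{v,j}\ge\dots\ge\bar y_{v,k+1}=1$. These numbers cut the interval $[1,e]$ into pieces of lengths

$$\varepsilon_{v,0}=e-\bar y_{v,j},\qquad \varepsilon_{v,i}=\bar y_{v,i}-\bar y_{v,i+1}\quad(j\le i\le k).$$

Note that $0\le\varepsilon_{v,i}\le y_{v,i}-y_{v,i+1}$ for $i\ge j$. Finally, let

$$Q_0=\sum_vz_v\,\varepsilon_{v,0}^2,\qquad Q_1=\sum_vz_v\sum_{i=j}^k\varepsilon_{v,i}^2 .$$

**Lemma 2 (surplus).** *We have*

$$g(B)\ge\Bigl(1-\frac1e\Bigr)\mathrm{LP}_k+\sigma+\frac{Q_0+Q_1}{2e^2}.$$

*Proof.* Let $\varphi(s)=s-1-\ln s$, and let $j\le i\le k$. If $1\le s\le\bar y_{v,i}$, then $\bar y_{v,i}\le t_i\le e$ gives

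$$\varphi'(s)=1-\frac1{t_i}-\frac{t_i-s}{s\,t_i}\le1-\frac1{t_i}-\frac{\bar y_{v,i}-s}{e^2}.$$

Integrating from $\bar y_{v,i+1}$ to $\bar y_{v,i}$, we obtain

$$\varphi(\bar y_{v,i})-\varphi(\bar y_{v,i+1})\le\Bigl(1-\frac1{t_i}\Bigr)\varepsilon_{v,i}-\frac{\varepsilon_{v,i}^2}{2e^2}.$$

Multiply by $z_v$ and sum over $v$ and $i$. We have $\sum_vz_v\varepsilon_{v,i}\le t_i$ by (3), and also $t_i\ge1$ and $\varphi(1)=0$. Therefore

$$\sum_{i\ge j}(t_i-1)\ge\sum_vz_v\,\varphi(\bar y_{v,j})+\frac{Q_1}{2e^2}.\tag{4}$$

On $[1,e]$ we have $\varphi''\ge e^{-2}$, so Taylor's formula at $e$ gives

$$\varphi(s)\ge\Bigl(1-\frac1e\Bigr)s-1+\frac{(e-s)^2}{2e^2}.$$

By (3), $\sum_vz_v\bar y_{v,j}\ge\sum_vz_vy_{v,j}\ge\mathrm{LP}_k-\sum_{i<j}t_i$. Since $\sum_vz_v=k$, inequality (4) becomes

$$\sum_{i\ge j}(t_i-1)\ge\Bigl(1-\frac1e\Bigr)\Bigl(\mathrm{LP}_k-\sum_{i<j}t_i\Bigr)-k+\frac{Q_0+Q_1}{2e^2}.$$

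The definition of $\sigma$ gives $\sum_{i<j}(t_i-1)=(1-1/e)\sum_{i<j}t_i+\sigma$. Add this identity to the last inequality. The left side becomes $g(B)-k$, and the lemma follows. □

**Lemma 3 (large pieces).** *If the family is $\Delta$-sparse, then $Q_0+Q_1\ge k/(13\Delta)$.*

*Proof.* Let $M_0=\sum_vz_v\varepsilon_{v,0}$ and $M_1=\sum_vz_v\sum_{i\ge j}\varepsilon_{v,i}$. For each $v$ the pieces have total length $e-1$. Together with the Cauchy–Schwarz inequality, this gives

$$M_0+M_1=(e-1)k,\qquad M_0\le\sqrt{kQ_0}.\tag{5}$$

It remains to bound $M_1$.

*Step 1: the overlap is bounded.* For each $v$ and each $i\ge j$, choose a weight function $\nu_{v,i}$ with $0\le\nu_{v,i}\le\hat\mu$ that is supported on $R_v\cap(U_i\setminus U_{i+1})$ and has total weight $\varepsilon_{v,i}$. This is possible because $\varepsilon_{v,i}\le y_{v,i}-y_{v,i+1}$.

Put $\nu=\sum_{v,i}z_v\nu_{v,i}$. Its total weight is $M_1$, and it is supported on $U_j\setminus U_{k+1}$. By (2) applied to singletons, $\nu\le\mu$.

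Let $N(x)$ be the number of indices $i\ge j$ with $x\in R_{b_i}$. Then $N\ge1$ on $U_j\setminus U_{k+1}$. By (1) and $t_j\le e$,

$$\sum_x\nu(x)D(x)\le\sum_vz_v\,\mu(R_v\cap U_j)\le ek,$$

$$\sum_x\nu(x)\bigl(N(x)-1\bigr)\le\sum_{i\ge j}\bigl(\mu(R_{b_i}\cap U_j)-t_i\bigr)\le(e-1)k .$$

Hence

$$\sum_x\nu(x)\bigl(D(x)+N(x)-1\bigr)\le(2e-1)k.\tag{6}$$

*Step 2: a sample has few cells of depth two.* Let $q=1/8$. Form a random list of sets by the following independent choices. For each $v\in V$, include a red copy of $R_v$ with probability $qz_v$. For each $i\ge j$, include a blue copy of $R_{b_i}$ with probability $q$. The expected length of the list is at most $2qk$.

Call two entries of the list *linked* if some element lies in both of them and in no other entry. Suppose that $n_1$ distinct nodes occur in the list, and that $n_2$ of them occur twice. Linked pairs coming from two different nodes give distinct edges of the Delaunay graph of these $n_1$ nodes. There are at most $n_2$ other linked pairs. So the number of linked pairs is at most $\Delta n_1+n_2\le\Delta(n_1+n_2)$, and its expectation is at most $2q\Delta k$.

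*Step 3: counting weight.* If the red copy of $R_v$ and the blue copy of $R_{b_i}$ are both present, let $m_{v,i}$ be the $\nu_{v,i}$-weight of the elements that lie in no other entry. Otherwise, let $m_{v,i}=0$.

Both copies are present with probability $q^2z_v$. Given this event, an element $x$ in the support of $\nu_{v,i}$ lies in another entry with probability at most $q(D(x)+N(x)-1)$. By (6),

$$\mathbb E\sum_{v,i}m_{v,i}\ge q^2\bigl(M_1-q(2e-1)k\bigr).$$

On the other hand, $m_{v,i}\le\varepsilon_{v,i}$, so $\mathbb E\sum_{v,i}m_{v,i}^2\le q^2Q_1$. Moreover, $m_{v,i}>0$ only if the two copies are linked. By Step 2 and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{v,i}m_{v,i}\le\sqrt{2q\Delta k\cdot q^2Q_1}.$$

Comparing the two bounds with $q=1/8$, we get

$$M_1\le\frac{2e-1}{8}\,k+\sqrt{16\Delta kQ_1}.$$

Together with (5), this yields

$$\frac{6e-7}{8}\,k\le\sqrt{kQ_0}+\sqrt{16\Delta kQ_1}\le\sqrt{(1+16\Delta)\,k\,(Q_0+Q_1)}.$$

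Since $((6e-7)/8)^2>1.35$ and $1+16\Delta\le17\Delta$, we conclude that $Q_0+Q_1\ge1.35k/(17\Delta)\ge k/(13\Delta)$. □

*Proof of Theorem 2.* The definitions of $j$ and $\sigma$ give $g(B)=\sum_it_i\le e(k+\sigma)$. Since $26e^2<200$, Lemmas 2 and 3 imply

$$g(B)-\Bigl(1-\frac1e\Bigr)\mathrm{LP}_k\ge\sigma+\frac{k}{200\Delta}\ge\frac{k+\sigma}{200\Delta}\ge\frac{g(B)}{200e\Delta}.$$

In particular, $g(B)\ge(1-1/e)\mathrm{LP}_k$. Substitute this on the right side and use $(1-1/e)/e>1/5$. □

The proof used neither acyclicity nor the linear form of the gain. It therefore applies to the maximization form of facility location [10] on a network.

**Corollary 1.** *Let $H$ be a digraph with positive edge lengths. For each node $v$, let $f_v:[0,\infty]\to[0,\infty)$ be nonincreasing with $f_v(\infty)=0$. For maximizing $\sum_vf_v(\min_{b\in B}\mathrm{dist}(b,v))$ over sets $B$ of $k$ nodes, Greedy has ratio at least $1-1/e+1/(1000\nabla(H))$.*

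*Proof.* For each $v$, let $y_1<\dots<y_s$ be the finite values of $\mathrm{dist}(\cdot,v)$, and put $y_{s+1}=\infty$. For $l\le s$, give the pair $(v,y_l)$ the weight $f_v(y_l)-f_v(y_{l+1})$. With the sets of Lemma 1, the covered weight equals the objective. Now apply Lemma 1 and Theorem 2. □

Theorem 2 also has a geometric consequence. Any $n$ halfspaces in $\mathbb R^3$ form $O(n)$ cells of depth at most two [7]. So Greedy beats $1-1/e$ by an absolute constant for covering weighted points by halfspaces in $\mathbb R^3$.

## 3 Lower Bounds

We now show that dense minors always yield bad instances. A clique minor would allow us to copy the standard example, but it loses a factor that is unbounded in general. Instead, we fit a bad instance into an arbitrary dense graph. The first ingredient is due to Mader, and we include its short proof.

**Proposition 2 ([13]).** *Let $d\ge1$ be an integer, and let $H$ be a nonempty graph with $|E(H)|\ge d|V(H)|$. Then $H$ has a minor $H'$ with a node $r$ whose neighbors induce a nonempty graph $J$ with at most $2d$ nodes and minimum degree at least $d$.*

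*Proof.* Among the nonempty minors with at least $d$ edges per node, choose $H'$ with $|V(H')|+|E(H')|$ minimum. Then $|E(H')|=d|V(H')|$, and no node is isolated.

Contracting an edge that lies in $s$ triangles removes one node and $s+1$ edges. By minimality, $s\ge d$ for every edge. Now take any node $r$ of degree at most $2d$. □

**Lemma 4.** *Let $d\ge80$ be an integer, and let $H$ be a nonempty graph with $|E(H)|\ge d|V(H)|$. There is an instance of $k$-BAP with $k=\lfloor d/4\rfloor$ such that*

**(i)** *its underlying graph is a subdivision of a minor of $H$ and has at most $d^2$ edges, and*

**(ii)** *Greedy meets no ties and has ratio at most $1-\dfrac1e+\dfrac6{d-19}$.*

*Proof.* Take $H'$, $r$ and $J$ from Proposition 2, and let $O$ be any set of $k$ nodes of $J$. Note that $k\ge20$. Define

$$\theta=1+\frac1{k-4},\qquad Y_i=k\,\theta^{\,k+1-i}\quad(1\le i\le k+1),$$
$$t_i=Y_i-Y_{i+1}=\frac{Y_{i+1}}{k-4}\quad(1\le i\le k).$$

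Then

$$1<t_k<\dots<t_1=\frac{k}{k-4}\,\theta^{\,k-1}\le\frac54\,e^{19/16}<5.\tag{7}$$

*Choosing the greedy nodes backwards.* For $i=k,k-1,\dots,1$, we choose distinct nodes $b_i\in V(J)\setminus O$ and numbers $\delta_{o,i}\ge0$ for $o\in O$. Write $y_{o,i}=1+\sum_{l\ge i}\delta_{o,l}$, so that $y_{o,k+1}=1$. We ensure that

$$\sum_{o\in O}\delta_{o,i}=t_i,\qquad y_{o,i}<t_i\ \ (o\in O),\qquad \delta_{o,i}=0\text{ unless }ob_i\in E(J).\tag{8}$$

Suppose that this has been done for all indices above $i$. Then $\sum_oy_{o,i+1}=Y_{i+1}$. Call $t_i-y_{o,i+1}$ the *room* of $o$. It is positive by (7) and (8). The total room is

$$kt_i-Y_{i+1}=4t_i .$$

Call a node of $J$ *available* if it is outside $O$ and has not been chosen. Fewer than $2d$ nodes are available, and each $o\in O$ has at least $d-2k\ge d/2$ available neighbors.

For each available node, add up the rooms of its neighbors in $O$. These sums total at least $(d/2)\cdot4t_i=2dt_i$. Hence one of them exceeds $t_i$, and we let $b_i$ be the corresponding node.

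Distribute $t_i$ among the neighbors of $b_i$ in $O$ in proportion to their rooms. This defines the numbers $\delta_{o,i}$. Each neighbor receives strictly less than its room, so (8) holds.

*The instance.* For each $x\in O\cup\{b_1,\dots,b_k\}$, replace the edge $rx$ of $H'$ by a directed path of length $5$ from $r$ to $x$. For each edge $ob_i$ of $J$ with $o\in O$, introduce a node $u_{o,i}$ with edges $(o,u_{o,i})$ and $(b_i,u_{o,i})$. Discard the rest of $H'$.

The result is a DAG rooted at $r$ with at most $2k^2+10k\le d^2$ edges. This proves (i).

Give weight $1$ to each $o\in O$, weight $\delta_{o,i}$ to $u_{o,i}$, and weight $0$ to all other nodes. The total weight is $Y_1$. Dividing by $Y_1$ gives probabilities and changes no ratio, so we work with the weights.

*The run of Greedy.* Suppose that the current bookmarks are $b_1,\dots,b_{i-1}$. The marginal gains are as follows.

- A node $b_l$ with $l\ge i$ gains $4t_l$. Among these nodes, $b_i$ is the unique best.
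- A node $o\in O$ gains $4y_{o,i}<4t_i$.
- An inner node of the path from $r$ to $x$ gains at most three quarters of what $x$ gains. The root gains nothing.
- A node $u_{o,l}$ with $l\ge i$ gains $5\delta_{o,l}$. By (8), $\delta_{o,l}<t_l-1\le t_i-1$. So the gain is less than $5(t_i-1)$, which is less than $4t_i$ by (7).
- A node $u_{o,l}$ with $l<i$ gains $\delta_{o,l}<t_1-1<4<4t_i$.

Thus Greedy selects $b_1,\dots,b_k$ without ties, and its gain is $4\sum_it_i=4(Y_1-k)$. The set $O$ has gain $4Y_1$. Therefore the ratio is at most

$$1-\theta^{-k}\le1-e^{-k/(k-4)}\le1-\frac1e+\frac4{e(k-4)}.$$

Finally, $k-4\ge(d-19)/4$ and $16/e<6$. This proves (ii). □

The instances of Lemma 4 have depth six and in-degree at most two. So small depth and few links per page do not by themselves improve on $1-1/e$.

**Theorem 3.** *Let $\mathcal C$ be a nonempty minor-closed class.*

**(i)** *We have $\rho(\mathcal C)>1-1/e$ if and only if $\mathcal C$ is proper.*

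**(ii)** *If $\mathcal C$ is proper and closed under edge subdivision, then*

$$1-\frac1e+\frac1{1000\,\nabla(\mathcal C)}\le\rho(\mathcal C)\le1-\frac1e+\frac{30}{\nabla(\mathcal C)}.$$

*Proof.* Write $\nabla=\nabla(\mathcal C)$. A proper minor-closed class has $\nabla<\infty$ [13]. Theorem 1 then gives the first inequality of (ii), without using subdivisions. If $\mathcal C$ contains all graphs, apply Lemma 4 to $K_{2d+1}$ and let $d\to\infty$. This gives $\rho(\mathcal C)\le1-1/e$ and completes the proof of (i).

Consider the second inequality of (ii). If $\nabla\le80$, it follows from $\rho(\mathcal C)\le1$, because $30/80>1/e$. Otherwise, put $d=\lceil\nabla\rceil-1\ge80$. Since $d<\nabla$, some member of $\mathcal C$ has at least $d$ edges per node. The instance that Lemma 4 builds from it has its underlying graph in $\mathcal C$. Its margin over $1-1/e$ is at most $6/(d-19)\le6/(\nabla-20)\le8/\nabla$. □

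**Corollary 2.** *The worst-case ratio of Greedy for $k$-BAP, over all $k$, is as follows. All hidden constants are absolute.*

| Underlying graph | Worst-case ratio |
|---|---|
| treewidth at most $w$, where $w\ge2$ | $1-1/e+\Theta(1/w)$ |
| Euler genus at most $\gamma$, where $\gamma\ge1$ | $1-1/e+\Theta(1/\sqrt\gamma)$ |
| no $K_h$ minor, where $h\ge4$ | $1-1/e+\Theta\bigl(1/(h\sqrt{\log h})\bigr)$ |
| at most $m$ edges, where $m\ge2$ | $1-1/e+\Theta(1/\sqrt m)$ |

*Proof.* The first three classes are proper, minor-closed and closed under subdivision. By Theorem 3, it suffices to estimate $\nabla$.

For treewidth $w$, we have $w/2\le\nabla\le w$, where $K_{w+1}$ gives the lower bound. A simple graph with $n\ge3$ nodes and Euler genus at most $\gamma$ has at most $\min\{n^2/2,\ 3(n-2+\gamma)\}$ edges, while $K_n$ has Euler genus $O(n^2)$. Hence $\nabla=\Theta(\sqrt\gamma)$ for the second class. For $K_h$-minor-free graphs, $\nabla=\Theta(h\sqrt{\log h})$ by the theorem of Kostochka [15] and Thomason [16].

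For the last row, an $n$-node minor of a graph with at most $m$ edges has at most $\min\{n/2,\ m/n\}\le\sqrt{m/2}$ edges per node. So Theorem 1 gives a margin $\Omega(1/\sqrt m)$. Conversely, for $m\ge6400$, apply Lemma 4 to $K_{2d+1}$ with $d=\lfloor\sqrt m\rfloor$. Smaller values of $m$ are absorbed in the constant. □

## 4 Conclusion

Among minor-closed classes, only the class of all graphs forces the ratio $1-1/e$ on Greedy. For the proper classes that are closed under subdivision, the margin is inversely proportional to the density of minors. The guarantee comes from the number of cells of depth two, and it holds for weighted coverage in general.

The constants $1/1000$ and $30$ are far apart. For planar DAGs, for example, we obtain only the ratio $1-1/e+1/3000$, and the exact value remains open. It is also open whether the margin is $\Theta(1/\nabla)$ for minor-closed classes that are not closed under subdivision.
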